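\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\calA{\mathcal{A}}
\def\calF{\mathcal{F}}
\def\calP{\mathcal{P}}
\def\calZ{\mathcal{Z}}

\begin{document}

\title{A short proof of the beta-quantization bound for spectral super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of G\"unt\"urk and Li that a separated atomic measure can be recovered from beta-quantized Fourier coefficients with an error exponentially small in the oversampling ratio. The existing proof rests on a stability theorem for total-variation minimization, whose dual certificates come from linear systems and numerical kernel estimates. We replace these by one explicit product, obtained by splitting the double zeros of the Fej\'er kernel. The encoder, the decoder and the separation condition are unchanged. With $M$ measurements, $K$ quantization levels and oversampling ratio $\lambda$, the argument gives the error bound $O(\sqrt{M\lambda}\,K^{-\lambda})$, which implies the original bound $O(\sqrt{M}\lambda^{3/2}K^{-\lambda/2})$.
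\end{abstract}

\section{Introduction}

Measurements must be quantized before they can be processed digitally. When there are more of them than recovery requires, rounding each one separately makes poor use of the surplus. A noise-shaping quantizer instead feeds each rounding error into a later measurement, so that the decoder can cancel most of it.

In spectral super-resolution, the unknown is a measure
\[
\mu=\sum_{j=1}^S a_j\delta_{t_j},\qquad a_j\in\C\setminus\{0\},
\]
with support $T=\{t_j\}_1^S$ in $\T:=\R/\Z$. The measurements form the vector $y=\calF_M\mu$, where
\[
y_k:=\int_\T e^{-2\pi ikt}\,d\mu(t),\qquad k=0,\dots,M-1.
\]
We know only that $\|\mu\|_{TV}\le\alpha$ and that the points of $T$ are at least $\Delta\in(0,1]$ apart in the metric $|\cdot|_\T$ of the circle. There are $K\ge2$ levels available for each real and each imaginary part.

G\"unt\"urk and Li \cite{GL19} combined the distributed $\beta$-encoder of Chou and G\"unt\"urk \cite{CG16,CG17} with a decoder based on total-variation minimization (TV-min). They showed that if the integer $\lambda\ge1$ satisfies
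\begin{equation}\label{eq:sep}
m-1\ge 4/\Delta,\qquad m:=\lfloor M/\lambda\rfloor,
\end{equation}
then the reconstruction error is $O(\sqrt M\lambda^{3/2}K^{-\lambda/2})$. Their later paper \cite{GL22} refines the polynomial factor for TV-min, and reaches the rate $K^{-\lambda}$ with a different decoder, ESPRIT.

For TV-min, both papers delegate the hard step to the stability theorem of Fernandez-Granda \cite[Theorem 1.2]{FG13}. That theorem uses two kinds of interpolating polynomials: the dual certificate of Cand\`es and Fernandez-Granda \cite{CFG14}, and a second kind that isolates one spike. They are constructed by inverting a $2S\times 2S$ system through a Schur complement, and verified by numerical bounds on a kernel, its first three derivatives, and their tail sums. The bounds assume $m\ge257$, as recorded in \cite[Theorem 3.1]{GL22}.

This paper proves the theorem of \cite{GL19} without that machinery. We write down polynomials $Q_1,\dots,Q_S$ with $Q_j(t_j)=1$ and $\sum_j|Q_j|\le1$. Each isolates one spike, and their unimodular combinations certify all sign patterns at once. The construction involves no linear system, no estimate of a derivative, and no restriction on $m$ beyond \eqref{eq:sep}. The error analysis then consists of integrating two test functions, and it gives the stronger bound $O(\sqrt{M\lambda}\,K^{-\lambda})$. The only outside tools are the Paley--Wiener theorem, Poisson summation and Bernstein's inequality.

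Several ingredients are borrowed. The squared Fej\'er kernel is also the starting point of \cite{CFG14}. Moving the zeros of a sine product onto prescribed points is a classical technique of nonharmonic Fourier analysis (e.g. \cite{Ing50,You80}). The way we turn certificates into error bounds follows \cite{FG13}; see also \cite{ADG15}. Matching a test function to first order at the spikes, which accounts for the better exponent, is an idea from \cite{CFG13}; see also \cite{Li17}. What we believe to be new is the construction in Lemmas \ref{lem:product} and \ref{lem:cert}, along with the rate $K^{-\lambda}$ for this decoder.

Section \ref{sec:TV} constructs the certificate. Section \ref{sec:quan} recalls the quantization method and verifies the properties we need. Section \ref{sec:SR} states and proves the error bound.

\section{An explicit certificate for TV-min}
\label{sec:TV}

Given data $z\in\C^m$ and a tolerance $\epsilon$, TV-min returns a measure $\tilde\nu$ of least total variation subject to $\|\calF_m\tilde\nu-z\|_2\le\epsilon$. The image of the unit ball under $\calF_m$ is the convex hull of the compact set $\{\zeta\calF_m\delta_t:|\zeta|=1,\ t\in\T\}$, so a feasible program has a finitely supported minimizer. Our estimates hold for every minimizer.

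Let $\calP_m$ be the span of $e^{-2\pi ikt}$, $0\le k<m$. If $\nu$ is any feasible measure, then $\|\calF_m(\nu-\tilde\nu)\|_2\le2\epsilon$. By Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:test}
\Big|\int_\T Q\,d(\nu-\tilde\nu)\Big|\le2\epsilon\|Q\|_\infty,\qquad Q\in\calP_m.
\end{equation}
The task is to find good polynomials to insert here. In this section, $\lesssim$ hides absolute constants.

We first work on the real line. The \emph{spectrum} of $f$ is the support of $\omega\mapsto\int f(x)e^{-2\pi i\omega x}dx$. A set is \emph{separated} if its points are at least $1$ apart. Put
\[
s(x):=\frac{\sin\pi x}{\pi x},\qquad
h(x):=\sum_{n\in\Z\setminus\{0\}}\frac{\mathbf 1_{\{|x-n|<1/2\}}}{4n^2}.
\]
The Fej\'er kernel $s^2$ has a double zero at each integer $n\ne0$. We pull the two zeros apart, symmetrically in the variable $1/x$, until one of them meets a prescribed point or they are a unit distance apart. This keeps the peak at the origin, and it can increase the modulus of the kernel only near $n$.

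\begin{lemma}\label{lem:product}
Let $X\subset\R$ be separated, with $0\in X$. There is a continuous real function $p$ with spectrum in $[-1,1]$ such that $p(0)=1$ and, for all $x\neq 0$ and $\xi\in X\setminus\{0\}$,
\begin{align}
|p(x)|&\le\max\{s(x)^2,h(x)\},\label{eq:size}\\
|p(x)|&\le\frac87\,\Big|\frac1x-\frac1\xi\Big|.\label{eq:zero}
\end{align}
\end{lemma}

\begin{proof}
For integers $n\ne0$, define
\begin{gather*}
\rho_n(x):=\Big|1-\frac nx\Big|,\qquad
\theta_n:=\sqrt{n^2+1}-|n|<\frac1{2|n|},\\
\gamma_n:=\min\Big\{\theta_n,\ \inf_{\xi\in X\setminus\{0\}}\rho_n(\xi)\Big\},
\end{gather*}
and set
\begin{equation}\label{eq:p}
p(x):=s(x)^2\prod_{n\ne0}f_n(x),\quad
f_n(x):=1-\frac{\gamma_n^2x^2}{(x-n)^2}.
\end{equation}
The zeros of $s^2$ cancel the poles, and $f_n=1+O(n^{-4})$ on compact sets as $|n|\to\infty$. Thus $p$ is continuous and $p(0)=1$. It suffices to prove the two bounds for $x\notin\Z$.

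The choice of $\theta_n$ ensures that
\begin{equation}\label{eq:hit}
\text{each $\xi\in X\setminus\{0\}$ has $\rho_n(\xi)=\gamma_n$ for some $n$.}
\end{equation}
Indeed, by symmetry suppose $\xi\ge1$. For $n\ge1$, the identity $1-\theta_n^2=2n\theta_n$ shows that $\{\rho_n\le\theta_n\}$ is the closed interval of length $1$ centered at $n+\theta_n/2$. These intervals cover $[1,\infty)$ because $\theta_n$ decreases. One that contains $\xi$ has no other point of $X$ in its interior, which gives \eqref{eq:hit}.

If $|x-n|\ge1/2$, then $\rho_n(x)\ge1/(2|n|+1)$. Also $(2|n|+1)\theta_n\le5/4$: this follows from $\theta_n<1/(2|n|)$ for $|n|\ge2$, and from $\theta_1=\sqrt2-1$ for $|n|=1$. Since $f_n=1-\gamma_n^2/\rho_n^2$, we get $|f_n(x)|\le1$. So for each $x$, \emph{at most one index $n$ has $|f_n(x)|>1$}. Call it exceptional. It satisfies $\rho_n(x)<\gamma_n$.

From $|s(x)|=\rho_n(x)|s(x-n)|$ we obtain
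\begin{align}
s(x)^2f_n(x)&=s(x)^2-\gamma_n^2\,s(x-n)^2\label{eq:id1}\\
&=s(x-n)^2\big(\rho_n(x)^2-\gamma_n^2\big).\label{eq:id2}
\end{align}
To get \eqref{eq:size}, discard all nonexceptional factors $f_n$ in \eqref{eq:p}, and apply \eqref{eq:id1} if one remains.

For \eqref{eq:zero}, let $n$ be the exceptional index if there is one, and otherwise take $n$ from \eqref{eq:hit}. In both cases $\gamma_n$ lies between $\rho_n(x)$ and $\rho_n(\xi)$, so
\[
|\rho_n(x)-\gamma_n|\le|\rho_n(x)-\rho_n(\xi)|\le|n|\,|1/x-1/\xi|.
\]
Discarding the other factors and using \eqref{eq:id2}, we find
\[
|p(x)|\le\big(|n\,s(x)s(x-n)|+|n|\gamma_n\big)\,|1/x-1/\xi|.
\]
As $|n|\le|x|+|x-n|$, the expression in parentheses is at most $2/\pi+1/2<8/7$.

Finally, each partial product in \eqref{eq:p} is an entire function of exponential type at most $2\pi$ that is square integrable on $\R$. By the Paley--Wiener theorem, such a function has spectrum in $[-1,1]$. The proof of \eqref{eq:size} applies to the partial products too, so they converge to $p$ in $L^1(\R)$ by dominated convergence. Hence $p$ has spectrum in $[-1,1]$.
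\end{proof}

We now place one function $p^2$ at each spike. Assume \eqref{eq:sep} and put
\[
L:=\frac{m-1}4,\qquad D(t):=\min\Big\{\frac13,\ L\dist(t,T)\Big\}.
\]

\begin{lemma}\label{lem:cert}
There are $Q_1,\dots,Q_S\in\calP_{m-1}$ with $Q_j(t_j)=1$ such that, for all $t\in\T$,
\begin{gather}
\sum_{j=1}^S|Q_j(t)|\le1-\frac{D(t)^2}{50},\label{eq:sum}\\
m\,|t-t_j|_\T\,|Q_j(t)|\lesssim1,\qquad j=1,\dots,S.\label{eq:decay}
\end{gather}
\end{lemma}

\begin{proof}
The set $X:=L(T+\Z)\subset\R$ is separated. For $\xi\in X$, let $p_\xi$ be the function \eqref{eq:p} for the set $X-\xi$. It is the same function $p_{(j)}$ for all $\xi\in L(t_j+\Z)$. Define
\begin{gather*}
\phi_j(t):=e^{-\pi i(m-2)t}\,p_{(j)}(Lt)^2,\\
Q_j(t):=\sum_{l\in\Z}\phi_j(t-t_j-l).
\end{gather*}
By \eqref{eq:size}, $|\phi_j(t)|\lesssim(1+L|t|)^{-4}$. This gives uniform convergence on $[0,1]$, and also \eqref{eq:decay}, because $L\ge1$ and $|t-t_j|_\T\le|t-t_j-l|$. By Poisson summation, the frequencies of $Q_j$ are integers in the spectrum of $\phi_j$, which lies in $[\frac32-m,\frac12]$. Thus $Q_j\in\calP_{m-1}$. By \eqref{eq:zero}, $\phi_j$ vanishes at the nonzero integers, so $Q_j(t_j)=1$.

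With $x=Lt$, the left side of \eqref{eq:sum} is at most
\[
\Sigma:=\sum_{\xi\in X}p_\xi(x-\xi)^2.
\]
Translate so that a point of $X$ nearest to $x$ is $0$. The $n$-th point of $X$ on either side of $0$ then has modulus at least $n$.

Suppose first that $|x|\le1/3$, so that $D(t)=|x|$. Euler's product gives $s(x)\le e^{-\pi^2x^2/6}$. By \eqref{eq:size}, the term $\xi=0$ is at most
\[
s(x)^4\le e^{-6x^2}\le1-6x^2+18x^4\le1-4x^2.
\]
For $\xi\neq0$, apply \eqref{eq:zero} with the point $-\xi$ of $X-\xi$ to get $|p_\xi(x-\xi)|\le\frac87|x|/(|\xi||\xi-x|)$. These terms therefore contribute at most
\begin{multline*}
\frac{64x^2}{49}\sum_{n\ge1}\frac1{n^2}\Big(\frac1{(n-x)^2}+\frac1{(n+x)^2}\Big)\\
\le\frac{64x^2}{49}\Big(\frac94+\frac9{16}\Big)\sum_{n\ge1}\frac1{n^4}=\frac{2\pi^4}{49}\,x^2,
\end{multline*}
where we used that $(1-u)^{-2}+(1+u)^{-2}$ increases on $[0,1/3]$. Since $2\pi^4/49<4-1/50$, this proves \eqref{eq:sum}.

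Suppose now that $|x|>1/3$, so that $D(t)=1/3$. By \eqref{eq:size}, $p_\xi^2\le s^4+h^2$. We have $s(x)^4\le s(1/3)^4<1/2$. On either side of $x$, the $n$-th point of $X\setminus\{0\}$ is at distance at least $n-1/2$. Each interval in the definition of $h$ contains at most one point of $x-X$. Therefore
\begin{align*}
\Sigma&\le\frac12+\sum_{n\ge1}\frac2{\pi^4(n-\frac12)^4}+\sum_{n\ge1}\frac2{16n^4}\\
&=\frac12+\frac13+\frac{\pi^4}{720}<\frac{41}{42},
\end{align*}
and \eqref{eq:sum} holds again.
\end{proof}

\section{The quantization method}
\label{sec:quan}

Everything in this section comes from \cite{CG16,CG17,GL19}. We include the brief verifications for completeness.

\par\noindent{\bf Parameters:}
\begin{itemize}
\item $\lambda$ and $m$ satisfy \eqref{eq:sep}. Only the first $\lambda m$ measurements are used.
\item $\beta>1$ and $\delta>0$ satisfy $\beta+\alpha/\delta\le K$.
\item The alphabet is $\calA:=\delta(\calZ_K+i\calZ_K)$, where $\calZ_K:=\{-K+1,-K+3,\dots,K-1\}$.
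\item The tolerance is $\epsilon_V:=\sqrt{2m}\,\beta^{1-\lambda}\delta$.
\end{itemize}

\par\noindent{\bf Encoding stage:}
\begin{itemize}
\item Start with $u_k:=0$ for $k<0$.
\item For $k=0,\dots,\lambda m-1$, let $q_k$ be a point of $\calA$ nearest to $y_k+\beta u_{k-m}$, and put $u_k:=y_k+\beta u_{k-m}-q_k$.
\end{itemize}

\par\noindent{\bf Decoding stage:}
\begin{itemize}
\item Form $(Vq)_\ell:=\sum_{k=0}^{\lambda-1}\beta^{-k}q_{mk+\ell}$ for $0\le\ell<m$.
\item Run TV-min with data $Vq$ and tolerance $\epsilon_V$ to get $\tilde\nu$.
\item Return $\tilde\mu:=\tilde\nu/w$, where
\[
w(t):=\sum_{k=0}^{\lambda-1}\beta^{-k}e^{-2\pi imkt}.
\]
\end{itemize}

Summing the geometric series and differentiating it termwise give, respectively,
\begin{equation}\label{eq:w}
|w|\ge\frac{\beta-1}{\beta+1},\qquad
\|w^{(n)}\|_\infty\le(2\pi m)^n\sum_{k\ge0}k^n\beta^{-k}.
\end{equation}

\begin{lemma}\label{lem:feas}
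The measure $\nu:=w\mu$ is feasible for the decoder, that is, $\|\calF_m\nu-Vq\|_2\le\epsilon_V$.
\end{lemma}

\begin{proof}
Every point of $[-K\delta,K\delta]$ is within $\delta$ of $\delta\calZ_K$. Since $|y_k|\le\alpha$ and $\alpha+\beta\delta\le K\delta$, induction shows that the real and imaginary parts of each $u_k$ lie in $[-\delta,\delta]$. The definition of $w$ gives $\calF_m\nu=Vy$. As $y_k-q_k=u_k-\beta u_{k-m}$, the sum defining $V(y-q)$ telescopes:
\[
(Vy-Vq)_\ell=\beta^{1-\lambda}u_{m(\lambda-1)+\ell}.
\]
Each of these $m$ entries has modulus at most $\sqrt2\,\beta^{1-\lambda}\delta$.
\end{proof}

\section{Error analysis}
\label{sec:SR}

We measure the error as in \cite{GL19}. With $r:=2\cdot0.1649$, let
\[
I_j:=\{t\in\T:|t-t_j|_\T\le r/(m-1)\},\quad j=1,\dots,S,
\]
and let $I_0$ be the complement of these disjoint arcs. The three quantities below are the amplitude error, the localization error and the spurious mass.

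\begin{theorem}\label{thm:main}
Assume \eqref{eq:sep}. Let $\mu$ have minimum separation at least $\Delta$ and $\|\mu\|_{TV}\le\alpha$. Then the decoder has an output, and every output $\tilde\mu$ satisfies
\begin{align}
\max_{1\le j\le S}|a_j-\tilde\mu(I_j)|&\le C\epsilon_V,\label{eq:amp}\\
\sum_{j=1}^S\int_{I_j}|t-t_j|_\T^2\,d|\tilde\mu|(t)&\le Cm^{-2}\epsilon_V,\label{eq:loc}\\
|\tilde\mu|(I_0)&\le C\epsilon_V.\label{eq:spur}
\end{align}
Here $C$ depends only on $\beta$, and is an absolute constant for $\beta\ge4/3$. For every $K\ge2$, the parameters
\[
\beta:=\frac{K(\lambda+1)}{\lambda+2}\ge\frac43,\qquad\delta:=\frac{(\lambda+2)\alpha}K
\]
are admissible and give
\begin{equation}\label{eq:rate}
\epsilon_V\le \mathrm{e}\,\alpha\sqrt{2m}\,(\lambda+1)K^{-\lambda}\le8\alpha\sqrt{M\lambda}\,K^{-\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Implied constants may now depend on $\beta$, but only through \eqref{eq:w} with $n\le2$, so they are uniform for $\beta\ge4/3$. By Lemma \ref{lem:feas}, a minimizer $\tilde\nu$ exists, $\|\tilde\nu\|_{TV}\le\|\nu\|_{TV}$, and \eqref{eq:test} holds with $\epsilon=\epsilon_V$.

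\emph{Locations.} Choose $|v_j|=1$ so that $v_ja_jw(t_j)>0$, and let $Q:=\sum_jv_jQ_j$. By \eqref{eq:sum}, $Q_j(t_k)=0$ for $k\ne j$, so $\int Q\,d\nu=\|\nu\|_{TV}$. Now \eqref{eq:test} and \eqref{eq:sum} give
\[
\|\tilde\nu\|_{TV}\le\int Q\,d\nu\le2\epsilon_V+\int\Big(1-\frac{D^2}{50}\Big)d|\tilde\nu|.
\]
Hence $\int D^2\,d|\tilde\nu|\le100\epsilon_V$, and by \eqref{eq:w},
\begin{equation}\label{eq:moment}
\int D^2\,d|\tilde\mu|\lesssim\epsilon_V.
\end{equation}
Since $D(t)=L|t-t_j|_\T$ on $I_j$ and $D\ge r/4$ on $I_0$, this proves \eqref{eq:loc} and \eqref{eq:spur}.

\emph{Amplitudes.} Fix $j$. We use the one frequency left free by Lemma \ref{lem:cert} to cancel the slope of $Q_jw$ at $t_j$. Put
\begin{gather*}
\kappa:=\frac{(Q_jw)'(t_j)}{2\pi i\,w(t_j)},\\
R(t):=\frac{Q_j(t)}{w(t_j)}\Big(1+\kappa\big(e^{-2\pi i(t-t_j)}-1\big)\Big),
\end{gather*}
and $g:=Rw$. Then $R\in\calP_m$, $g(t_j)=1$ and $g'(t_j)=0$. For $k\ne j$, \eqref{eq:sum} gives $|Q_j|\le1-\operatorname{Re}Q_k$. The right side is smooth, nonnegative and zero at $t_k$, so it is $O(|t-t_k|_\T^2)$. Thus $g(t_k)=g'(t_k)=0$.

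Bernstein's inequality states that $\|P'\|_\infty\le2\pi m\|P\|_\infty$ for $P\in\calP_m$. Together with \eqref{eq:w} it gives $|\kappa|\lesssim m$, so $\|R\|_\infty\lesssim1$ by \eqref{eq:decay}. The same two facts then give $\|g\|_\infty\lesssim1$ and $\|g''\|_\infty\lesssim m^2$. Using Taylor's theorem on $I_1,\dots,I_S$ and $D\ge r/4$ on $I_0$, we get $|g-\mathbf 1_{I_j}|\lesssim D^2$ on $\T$. Since $\int R\,d\nu=\int g\,d\mu=a_j$ and $R\tilde\nu=g\tilde\mu$,
\[
a_j-\tilde\mu(I_j)=\int R\,d(\nu-\tilde\nu)+\int(g-\mathbf 1_{I_j})\,d\tilde\mu.
\]
Both terms are $O(\epsilon_V)$, by \eqref{eq:test} and \eqref{eq:moment}. This proves \eqref{eq:amp}.

\emph{Parameters.} The stated values, which are those of \cite{GL19}, satisfy $\beta+\alpha/\delta=K$ and
\[
\delta\beta^{1-\lambda}=\alpha(\lambda+1)\Big(1+\frac1{\lambda+1}\Big)^{\lambda}K^{-\lambda}.
\]
Now \eqref{eq:rate} follows from $(1+\frac1{\lambda+1})^\lambda<\mathrm e$, $\lambda+1\le2\lambda$ and $m\lambda\le M$.
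\end{proof}

Because $\sqrt{M\lambda}\,K^{-\lambda}\le\sqrt M\lambda^{3/2}K^{-\lambda/2}$, Theorem \ref{thm:main} contains the main result of \cite{GL19}.

\section{Remarks}

The quantizer entered the proof of \eqref{eq:amp}--\eqref{eq:spur} only through the feasibility of $\nu$. Taking $w\equiv1$ and an arbitrary tolerance therefore reproves the stability theorem \cite[Theorem 1.2]{FG13} itself, for every $m$ allowed by \eqref{eq:sep}. This includes the $O(\sqrt M/K)$ guarantee for plain rounding, which is the baseline in \cite{GL19}.

We have not tried to optimize constants. In particular, for large $m$, certificates are known to exist under a weaker separation condition than \eqref{eq:sep}, by a refinement of the interpolation method \cite{FG16}. We make no claim in that range.

\end{document}
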